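# Constant Price of Anarchy for Coded Multicast to Selfish Receivers in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study network-coded multicast to $k$ receivers, each of which routes its own flow and anticipates the effect on its bill. Every edge divides its linear cost by one fixed rule that sees only the rates on that edge. Capacities and the multicast rate are integers, and each receiver gets a small free allowance on every edge, set from an upper bound on the network size. For networks whose links have the same cost and capacity in both directions, we construct a rule that balances every edge budget within a factor $1\pm\varepsilon$, apart from the allowance. A pure Nash equilibrium always exists, and every one costs $O(1/\varepsilon)$ times the minimum, regardless of $k$, the topology and the capacities. With integer flows, every such rule has price of anarchy $\Omega(k)$. For general directed networks, we show that the best price of anarchy of a rule whose charges are convex in the payer's rate tends to the harmonic number $H_k$ as the budget tolerance vanishes.

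**Index Terms**—Multicast, network coding, cost sharing, price of anarchy, graph algorithms.

## 1 Introduction

With network coding, a multicast of rate $d$ amounts to one flow of rate $d$ for each receiver, and an edge needs to carry only the largest of the flows that cross it [2]. Minimum-cost multicast is then a linear program. Li and Williamson [1] showed that its shadow prices divide the edge costs so that an optimal multicast is stable. They observed that the same prices admit other, suboptimal equilibria, and asked whether some cost allocation has price of anarchy 1.

Shadow prices have two further limitations. They come from solving the global optimization problem, so they must be recomputed whenever the network changes. They are also treated as fixed. If an edge must balance its budget at all times, its prices have to respond to the flows, and a receiver can manipulate them.

In this paper, we ask how good the *worst* equilibrium can be made when receivers anticipate prices and all edges use one rule, chosen without knowledge of the topology, costs or capacities. We allow two relaxations of budget balance: a relative error $\varepsilon$, and a free allowance of at most $\delta$ units of rate on each edge. With integer capacities and rate, and at most $m$ edges, $\delta=\varepsilon/(km)$ suffices.

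Our main result concerns *symmetric* networks, in which each link has the same cost and capacity in both directions. We design a rule under which pure Nash equilibria exist and **every one of them costs $O(1/\varepsilon)$ times the optimum** (Theorem 3). The bound holds with arbitrary integer capacities and needs no taxes. It also holds for the undirected rooted-connectivity game of [1]. By comparison, the best oblivious protocol for the classical single-path game on undirected networks has price of anarchy $\Theta(\log k)$ [3].

The constant depends on both the divisibility of coded flows and the new rule. With integer flows and the same relaxations, every rule loses a factor $\Omega(k)$ on symmetric networks. With divisible flows, the Shapley value with a small allowance loses $\Omega(\log\log k)$. Our rule computes a threshold on each edge and collects the cost of the edge from the traffic above it. We analyze it by splitting each receiver's marginal prices into cuts and paying for these cuts with multiflows inside the optimal solution.

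For general directed networks we find the exact limit. The Shapley value with an allowance has price of anarchy at most $H_k+2\delta km$, where $H_k=1+\frac12+\dots+\frac1k$ (Theorem 1). No rule that is convex in the payer's own rate does better than $\frac{1-\varepsilon}{1+\varepsilon}H_k$ (Theorem 2).

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat directed and symmetric networks. Section 6 extends the main theorem, Section 7 studies best-response dynamics, and Section 8 concludes.

## 2 Previous Research

Bhadra et al. [8], Li and Williamson [1], and Ramamoorthy et al. [9] studied coded multicast with agents that take prices as given. The first and third papers bound the cost of Wardrop equilibria under flow-dependent prices. The result on selfish receivers in [1] keeps the shadow prices fixed during a deviation. Nash equilibria among price-anticipating receivers are defined in [9], but its price of anarchy is measured on Wardrop equilibria. Johari and Tsitsiklis [10] analyzed price anticipation in unicast rate allocation.

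In the classical network design game, each receiver chooses a single path. Under equal sharing, the best equilibrium costs at most $H_k$ times the optimum and the worst can cost $k$ times the optimum [5]. For undirected multicast, Mamageishvili [6] recently improved the bound on the best equilibrium to $O(\log\log k)$, and he reports an independent proof by Huang and Yuan.

Chen, Roughgarden and Valiant [3] introduced the design question that we follow. For exactly balanced oblivious protocols, they found an optimal price of anarchy of $k$ in directed networks and $\Theta(\log k)$ for undirected multicast. A constant is possible in the latter case if the designer knows the whole instance [3], but not if it knows only the graph and its costs [4]. These lower bounds concern single paths, so they do not conflict with our results.

Closest to our model is the fractional game of Chekuri et al. [7]. They share each layer of an edge equally among its users, and compute a potential-minimizing equilibrium by linear programming. Section 4.1 uses their sharing rule and potential. The addition there is randomized smoothing, a standard tool in optimization [22], which makes every equilibrium a minimizer.

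We borrow three other ideas. Pricing one random half of the agents from the other half comes from competitive auctions [12]. Sampling terminals at many densities to isolate one of them is used in minimum-cut algorithms [13]. Averaging over random inputs yields logarithmic lower bounds for truthful cost sharing [14]. Mechanisms with messages beyond rates can implement efficient public-good allocations [11], and our lower bounds do not cover them.

## 3 Network Model

The network is a directed multigraph $G=(V,E)$ with at most $m$ edges, a sender $S$ and distinct receivers $T_1,\dots,T_k$. The rate $d$ is a positive integer. Edge $e$ has unit cost $w(e)\ge0$ and a positive integer capacity $c(e)\le d$. The uncapacitated case is $c\equiv d$. The network is *symmetric* if its edges form opposite pairs $e,\bar e$, called *links*, with equal cost and capacity.

Receiver $i$ chooses an $S\to T_i$ flow $f_i$ of value $d$ with $0\le f_i\le c$, and we assume that one exists. Write $f(e)=(f_1(e),\dots,f_k(e))$. For a vector $z$, let $\|z\|=\max_i|z_i|$ and $z(J)=\sum_{j\in J}z_j$. For edge vectors, let $p\cdot g=\sum_ep(e)g(e)$. The multicast costs
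$$\mathrm{cost}(f)=\sum_e w(e)\|f(e)\|.$$
We fix a rational optimal solution $f^*$ and assume that its cost $\mathrm{OPT}$ is positive.

A *rule* consists of continuous functions $\xi_i:\mathbb R_+^k\to\mathbb R_+$ with $\xi_i(z)=0$ whenever $z_i=0$. Receiver $i$ pays $\sum_ew(e)\xi_i(f(e))$, and $\mathrm{pay}(f)$ is the total over all receivers. The rule is *convex* if each $\xi_i$ is convex in $z_i$. For $0\le\varepsilon<1$, it is *$(\varepsilon,\delta)$-balanced* if
$$(1-\varepsilon)(\|z\|-\delta)\le\sum_i\xi_i(z)\le(1+\varepsilon)\|z\|\qquad\text{for all }z.$$

In a *Nash flow*, no receiver can lower its payment by changing its own flow. Every convex rule has a Nash flow in every network [17]. The *price of anarchy* on a class of networks is the supremum of $\mathrm{cost}(f)/\mathrm{OPT}$ over their Nash flows.

Both of our rules are built from *base prices*. These are Borel functions $b_i:\mathbb R_+^k\to[0,2]$ that are nondecreasing in $x_i$ and vanish when $x_i=0$. The base charge is $\beta_i(x)=\int_0^{x_i}b_i(s,x_{-i})\,ds$. For $\delta>0$, let the vector of allowances $U$ be uniform on $[0,\delta]^k$, and set
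$$\xi_i(z)=\mathbb E\,\beta_i\big((z-U)^+\big),\qquad \mu_i(z)=\mathbb E\,b_i\big((z-U)^+\big).\tag{1}$$

The function $\mu_i$ averages a bounded function over a sliding cube, so it is continuous. It is nondecreasing in $z_i$, and Fubini's theorem gives $\mu_i=\partial\xi_i/\partial z_i$. Hence $\xi$ is a convex rule. It is $(\varepsilon,\delta)$-balanced provided that
$$(1-\varepsilon)\|x\|\le\sum_i\beta_i(x)\le(1+\varepsilon)\|x\|\qquad\text{for all }x.\tag{2}$$

The *marginal prices* of receiver $i$ are $p_i(e)=w(e)\mu_i(f(e))$. By convexity, $f_i$ is a best response if and only if it is a minimum-cost flow for $p_i$. Note that $p_i(e)=0$ whenever $f_i(e)=0$. The next lemma shows that the allowances cost little.

**Lemma 1.** *Let $\xi$ be given by (1), and suppose that (2) holds.*

*(a) If $f_i$ is a best response, then $p_i(e)\le2\,\mathrm{OPT}$ for every $e$.*

*(b) Every Nash flow satisfies $(1-\varepsilon)\,\mathrm{cost}(f)\le\mathrm{pay}(f)+2\delta km\,\mathrm{OPT}$.*

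**Proof.** (a) Let $g$ be an integer minimum-cost $S\to T_i$ flow of value $d$ for the costs $w$. Since $w\cdot g\le\mathrm{OPT}$, the edges with $g>0$ have total cost at most $\mathrm{OPT}$, and total marginal price at most $2\,\mathrm{OPT}$.

It remains to consider an edge with $g(e)=0<f_i(e)$. Decompose the circulation $g-f_i$ into cycles that agree with its signs. One of them traverses $e$ backward, and all its forward edges have $g>0$. A small push along this cycle keeps $f_i$ feasible. By optimality, $p_i(e)$ is at most the total price of the forward edges.

(b) Since $\beta_i(x)\le b_i(x)\|x\|$, (2) gives $\sum_ib_i(x)\ge1-\varepsilon$ for $x\ne0$. The vector $(z-U)^+$ is nonzero with probability at least $\min(1,\|z\|/\delta)$. Therefore
$$(1-\varepsilon)\min(\|z\|,\delta)\le\delta\sum_i\mu_i(z).$$
Add the inequality $(1-\varepsilon)(\|z\|-\delta)^+\le\sum_i\xi_i(z)$. Then put $z=f(e)$, multiply by $w(e)$, sum over $e$, and apply (a). □

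## 4 Directed Networks

### 4.1 The Shapley Value with an Allowance

Let $n_x(s)=|\{j:x_j\ge s\}|$. The Shapley value of the cost $\|x\|$ divides each level of flow equally among the receivers that reach it [19], [7]. Its base price is $b_i(x)=1/n_x(x_i)$ for $x_i>0$, so $\beta_i(x)=\int_0^{x_i}ds/n_x(s)$. These charges sum to $\|x\|$. We call the resulting rule (1) the *smoothed Shapley rule*.

**Theorem 1.** *For $\delta>0$, the smoothed Shapley rule is convex and $(0,\delta)$-balanced. In every network with at most $m$ edges, each of its Nash flows costs at most $(H_k+2\delta km)\,\mathrm{OPT}$.*

**Proof.** The first statement follows from Section 3. Let $x_{(r)}$ be the $r$th largest coordinate of $x$, let $H_0=0$, and put
$$\varphi_0(x)=\int_0^\infty H_{n_x(s)}\,ds=\sum_r\frac{x_{(r)}}r .$$
This is a maximum of linear functions with positive coefficients, one for each ordering, so it is convex and nondecreasing. Also, $\beta_i(x)=\varphi_0(x)-\varphi_0(0,x_{-i})$. Thus $\varphi(z)=\mathbb E\,\varphi_0((z-U)^+)$ is convex on $\mathbb R^k$ and has the continuous gradient $\mu$.

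Let $\Phi(f)=\sum_ew(e)\varphi(f(e))$. The feasible set is the product of the receivers' flow polytopes, so their best-response conditions add up to the first-order condition for minimizing $\Phi$. Every Nash flow $f$ therefore minimizes $\Phi$. Since $\|x\|\le\varphi_0(x)\le H_k\|x\|$,
$$\mathrm{pay}(f)\le\Phi(f)\le\Phi(f^*)\le H_k\,\mathrm{OPT}.$$
Lemma 1(b) with $\varepsilon=0$ completes the proof. □

### 4.2 A Matching Lower Bound

**Theorem 2.** *For any $\delta\ge0$, every convex $(\varepsilon,\delta)$-balanced rule has price of anarchy at least $\frac{1-\varepsilon}{1+\varepsilon}H_k$ on uncapacitated directed networks with $2k+1$ edges.*

**Proof.** Let $\xi_i'$ be the right derivative of $\xi_i$ in $z_i$. Let $Y$ have independent exponential coordinates of mean $a$. Then
$$\mathbb E\,\xi_i(Y)=\int_0^\infty e^{-s/a}\,\mathbb E\,\xi'_i(s,Y_{-i})\,ds=a\,\mathbb E\,\xi_i'(Y).$$
Since $\mathbb E\|Y\|=aH_k$, balance implies that some positive vector $z$ satisfies
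$$\sum_i\xi'_i(z)\ge(1-\varepsilon)(H_k-\delta/a).$$

Let $\lambda_i(s)$ be the charge to receiver $i$ when it uses an edge alone at rate $s$. It is convex and at most $(1+\varepsilon)s$ on $[0,\infty)$, so its right derivative $\lambda'_i$ is at most $1+\varepsilon$. By balance, $\lambda'_i(s)>0$ for $s>\delta$.

Take an integer $d>\|z\|+\delta$. Connect $S$ to a hub by an edge of cost 1, and the hub to each receiver by a free edge. Add a direct edge $S\to T_i$ of cost $w_i=\xi_i'(z)/\lambda_i'(d-z_i)$.

Let each receiver $i$ send $z_i$ through the hub and the rest directly. If it sends $s$ through the hub instead, it pays $\xi_i(s,z_{-i})+w_i\lambda_i(d-s)$. This convex function has subgradient 0 at $s=z_i$, so the flow is Nash. Its cost is at least $(d-\|z\|)\sum_i\xi_i'(z)/(1+\varepsilon)$, whereas $\mathrm{OPT}\le d$. Let $d\to\infty$ and then $a\to\infty$. □

### 4.3 Discussions

The allowance cannot be dropped from Theorem 1. Take any convex $(\varepsilon,0)$-balanced rule, and set every $w_i=\frac{1-\varepsilon}{1+\varepsilon}$ in the network above. Suppose that all receivers use their direct edges. Moving $s$ units to the hub costs at least $(1-\varepsilon)s$ and saves at most that much. The price of anarchy is therefore at least $\frac{1-\varepsilon}{1+\varepsilon}k$.

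## 5 Symmetric Networks

### 5.1 Integer Flows and the Shapley Value

We first show that symmetry alone does not give a constant. The *ladder* has nodes $v_0=S,v_1,\dots,v_k$, with one receiver at each of $v_1,\dots,v_k$. Nodes $v_{l-1}$ and $v_l$ are joined by a free link and by a *paid* link of cost $w_l$. A *long* link of cost 1 joins $S$ and $v_k$. All capacities are 1, and $d=2$.

Every receiver can get one unit from each end of the free path, so $\mathrm{OPT}\le1$. If the receiver at $v_j$ sends $\gamma$ on the long edge $S\to v_k$, it must send at least $1-\gamma$ forward on each paid link $l\le j$. Let $f^\circ$ be the flow in which all receivers use only the forward free and paid edges.

**Proposition 1.** *If receivers are restricted to integer flows, every $(\varepsilon,\delta)$-balanced rule with $\delta<1$ has price of anarchy at least $\frac{(1-\varepsilon)(1-\delta)}{1+\varepsilon}k$ on symmetric networks.*

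**Proof.** Put $\eta=(1-\varepsilon)(1-\delta)$. We choose the costs and place the receivers for $l=1,\dots,k$ in turn. In $f^\circ$, paid link $l$ is used by exactly the receivers not yet placed. Raise $w_l$ from zero until one of them has total charge $\eta$ on links $1,\dots,l$, and place it at $v_l$.

Now everyone pays $\eta$ in $f^\circ$. A deviation with $\gamma=1$ costs at least $\eta$ on the long edge, and one with $\gamma=0$ retains all current charges. So $f^\circ$ is Nash, and $(1+\varepsilon)\,\mathrm{cost}(f^\circ)\ge k\eta$. □

**Proposition 2.** *There is a ladder on which, for all sufficiently small $\delta>0$, every Nash flow of the smoothed Shapley rule costs at least $\frac1{24}(\log_3H_k)\,\mathrm{OPT}$.*

**Proof.** Let $k_1=1$, and let $k_{l+1}$ be the least integer with $H_{k_{l+1}}\ge2H_{k_l}$. Then $k_{l+1}\ge2k_l$ and $H_{k_{l+1}}\le3H_{k_l}$. Hence the number $L$ of terms with $k_l\le k$ is at least $\log_3H_k$. For each such term, give cost $1/12$ to the paid link with $k_l$ receivers beyond it. The other paid links cost 0.

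For every integer $n\ge1$,
$$\sum_{l\le L}\big(H_{k_l}-H_{(k_l-n)^+}\big)\le 2H_{2n}+\sum_{k_l>2n}\frac{2n}{k_l}\le6H_n.$$
Let $\Phi_0(f)=\sum_ew(e)\varphi_0(f(e))$. Let $\gamma_i$ be the flow of receiver $i$ on the long edge, and let $n(s)=|\{i:\gamma_i>s\}|$. Then
$$\Phi_0(f)\ge\int_0^1\Big(H_{n(s)}+\frac1{12}\sum_{l\le L}H_{(k_l-n(s))^+}\Big)ds\ge\Phi_0(f^\circ)+\frac{\|\gamma\|}2.$$
Nash flows minimize $\Phi$, and $0\le\Phi_0-\Phi\le\delta H_k\sum_ew(e)$. For small $\delta$ they therefore have $\|\gamma\|\le1/2$, and cost at least $L/24$. □

### 5.2 Cost Sharing Based on Thresholds

For $C>0$, define the *threshold* of $x\in\mathbb R_+^k$ by
$$\tau_C(x)=\max_{J\ne\emptyset}\frac{x(J)}{|J|+C\sqrt{|J|}} .$$
If $n$ receivers have rate 1 and $n$ is large, the threshold is about $1-C/\sqrt n$. Collecting the edge cost from the thin layer above it requires marginal prices of order $1/(C\sqrt n)$. The analysis exploits this square-root scale.

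**Lemma 2.** *Let $\tau=\tau_C(x)$ and $\tau_i=\tau_C(0,x_{-i})$.*

*(a) $\tau_i\le\tau\le\tau_i+(x_i-\tau_i)^+/(1+C)$.*

*(b) Let $x\neq0$, let $W$ be a maximizing set of size $M$, and put $\theta=\tau(1+\frac C{2\sqrt M})$. Then*
$$W=\{j:x_j>\theta\},\qquad\sum_j(x_j-\theta)^+=\tfrac12C\tau\sqrt M,\qquad\sqrt M\ge C\tau/\|x\|.$$

**Proof.** Write $\kappa(n)=n+C\sqrt n$.

(a) The first inequality is monotonicity. For a set $J\ni i$,
$$x(J)\le\tau_i\kappa(|J|-1)+\tau_i+(x_i-\tau_i)^+\le\tau_i\kappa(|J|)+(x_i-\tau_i)^+.$$
Divide by $\kappa(|J|)\ge1+C$. Sets without $i$ have ratio at most $\tau_i$.

(b) Note that $\theta=\tau\kappa'(M)$ and that $\kappa$ is strictly concave. For $j\in W$, comparison with $W\setminus\{j\}$ gives $x_j\ge\tau(\kappa(M)-\kappa(M-1))>\theta$. For $j\notin W$, comparison with $W\cup\{j\}$ gives $x_j\le\tau(\kappa(M+1)-\kappa(M))<\theta$. The sum is therefore $\tau\kappa(M)-M\theta=\frac12C\tau\sqrt M$. Finally, $C\tau\sqrt M\le x(W)\le M\|x\|$. □

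Fix $0<\varepsilon\le1/2$ and $C=50/\varepsilon$, and write $\tau=\tau_C$ and $\tau_i=\tau(0,x_{-i})$. The rule will share the levels above the threshold as the Shapley value does. It recovers the levels below the threshold by a surcharge on traffic above a cutoff. The cutoff is computed from a random sample, so that those who pay the surcharge cannot influence it.

Put each receiver independently into $A$ or $B$, with equal probability. Let $x^A$ be $x$ with the coordinates in $B$ set to zero. Let $\tau'=\tau_{C/4}(x^A)$, and let $M$ be the size of its largest maximizing set. The *cutoff* is
$$\theta=\tau'\Big(1+\frac{C}{8\sqrt M}\Big).$$
For $i\in B$, define
$$D_i=\|x_{-i}\|+\sum_{j\in B\setminus\{i\}}(x_j-\theta)^+,\qquad N_i=1+|\{j\in B\setminus\{i\}:x_j>\theta\}|,$$
and the *surcharge rate*
$$\sigma_i=\min\Big\{\frac{\tau_i}{D_i},\ \frac{48}{C\sqrt{N_i}}\Big\}.$$
Set $\sigma_i=0$ if $D_i=0$ or $i\in A$. The base price is $b_i(x)=0$ for $x_i\le\tau_i$, and
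$$b_i(x)=\frac1{n_x(x_i)}+\mathbb E_A\big[\sigma_i\mathbf 1\{x_i>\theta\}\big]\qquad\text{for }x_i>\tau_i.\tag{3}$$

The number $\tau_i$ does not depend on $x_i$. Neither do $\theta$ and $\sigma_i$ when $i\in B$. Hence $b_i$ is nondecreasing in $x_i$, and $b_i\le1+\varepsilon$. The *threshold rule* is the rule (1) obtained from (3). It is convex and treats all receivers alike.

### 5.3 Properties of the Rule

**Lemma 3.** *The base charges of the threshold rule satisfy (2).*

**Proof.** The charges are homogeneous, so assume $\|x\|=1$, and write $\tau=\tau(x)$. By Lemma 2(a), $\tau-1/C\le\tau_i\le\tau$.

Consider the first term of (3). It collects at most 1 at each level $s$, exactly 1 for $\tau<s\le1$, and nothing for $s\le\tau-1/C$. Its revenue lies between $1-\tau$ and $1-\tau+1/C$.

For a fixed sample, the second term collects
$$Q=\sum_{i\in B}\sigma_i\big(x_i-\max(\theta,\tau_i)\big)^+.$$
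It suffices to prove that $Q\le\tau+48/C$ and $\mathbb E\,Q\ge\tau-25/C$. Put $D=\sum_{j\in B}(x_j-\theta)^+$.

*Upper bound.* Fix one receiver with rate 1. It contributes at most $48/C$ to $Q$. Every other $i\in B$ has $\|x_{-i}\|=1$, hence $D_i\ge D$. Together these receivers contribute at most $\tau$.

*Balance of the sample.* Sort the receivers by nonincreasing rate. Let $a_r$ and $a'_r$ count the members of $A$ and $B$ among the first $r$. Let $Z$ be the least positive integer such that $a_r\le2a'_r+Z$ and $a'_r\le2a_r+Z$ for all $r$.

The process $(3/2)^{a_r-2a'_r}$ is a supermartingale, because $\frac12(\frac32+\frac49)<1$. The maximal inequality and symmetry give $\Pr[Z\ge t]\le2(2/3)^t$ for integers $t\ge2$. Thus $\mathbb EZ\le11/3$ and $\mathbb E\sqrt Z\le2$.

If $v\in[0,1]^k$ is nonincreasing in the sorted order, it is a nonnegative combination of prefix indicators with total weight at most 1. Consequently,
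$$v(A)\le2v(B)+Z,\qquad v(B)\le2v(A)+Z.\tag{4}$$

*Lower bound.* We show that $Q\ge\tau-(8\sqrt Z+9)/C$ for every sample, which gives the required expectation. This is trivial if $C\tau<8\sqrt Z$, so assume $C\tau\ge8\sqrt Z$.

Let $W$ be a maximizing set for $\tau(x)$. By Lemma 2(b), it is a prefix of the order. The vector $v_j=(x_j-\tau)\mathbf 1\{j\in W\}$ has total $C\tau\sqrt{|W|}\ge(C\tau)^2\ge64Z$. By (4), at least a quarter of this total lies in $A$. Thus $W\cap A$ is nonempty, and
$$x(W\cap A)\ge\tau\Big(|W\cap A|+\frac C4\sqrt{|W\cap A|}\Big).$$
It follows that $\theta>\tau'\ge\tau$.

Now apply Lemma 2(b) to $x^A$ with the constant $C/4$. Exactly $M$ members of $A$ exceed $\theta$, and $\sqrt M\ge C\tau/4\ge2\sqrt Z$. Their total excess over $\theta$ is
$$D'=\frac{C\tau'\sqrt M}8\ge\frac{C\tau\sqrt M}8\ge2Z.$$
Let $N$ be the number of members of $B$ that exceed $\theta$. Applying (4) to the excesses and to their indicators gives
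$$D\ge\frac{D'-Z}2\ge\frac{C\tau\sqrt M}{32},\qquad N\le2M+Z\le\frac{9M}4.$$
Hence
$$\frac\tau D\le\frac{32}{C\sqrt M}\le\min\Big\{\frac{48}{C\sqrt N},\frac{16}C\Big\}.$$
Each $i\in B$ above $\theta$ has $N_i=N$ and $0<D_i\le D+1$. Therefore $\sigma_i\ge(\tau-1/C)/(D+1)$, and
$$Q\ge\Big(\tau-\frac1C\Big)\frac D{D+1}\ge\tau-\frac1C-\frac\tau D\ge\tau-\frac{17}C.$$
Since $Z\ge1$, this proves the claim. □

The equilibrium analysis uses two more facts. Payments are controlled by the traffic above the threshold, and marginal prices cannot be high for many receivers at once.

**Lemma 4.** *For every $z\in\mathbb R_+^k$, the threshold rule satisfies:*

*(a) $\xi_i(z)\le(1+\frac1C)\,\mu_i(z)\,(z_i-\tau(z)+\delta)$.*

*(b) If $v\ge0$ and $v(J)\le\sqrt{|J|}$ for all $J$, then $\sum_i\mu_i(z)v_i\le3$.*

**Proof.** Let $x=(z-U)^+$. We prove both bounds for fixed $U$, and they follow by averaging.

(a) If $x_i\le\tau_i$, both $\beta_i(x)$ and $b_i(x)$ vanish. Otherwise, monotonicity of $b_i$ and Lemma 2(a) give
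$$\beta_i(x)\le b_i(x)(x_i-\tau_i)\le\Big(1+\frac1C\Big)b_i(x)(x_i-\tau(x)).$$
Moreover, $x_i\le z_i$ and $\tau(x)\ge\tau(z)-\delta$.

(b) Number the receivers by nonincreasing $x_i$. The first term of (3) is at most $1/r$ for receiver $r$. Summation by parts gives
$$\sum_r\frac{v_r}r\le\sum_{r\ge1}\frac{\sqrt r}{r(r+1)}\le\sum_{r\ge1}\Big(\frac2{\sqrt r}-\frac2{\sqrt{r+1}}\Big)=2.$$
For each sample, the surcharge applies only to the $N$ members of $B$ above $\theta$, and its rate is at most $1/\sqrt N$. It therefore contributes at most 1. □

### 5.4 Cuts and Isolating Flows

We next split the marginal prices of a receiver into cuts. This step does not use symmetry.

**Lemma 5.** *Let $f_i$ be a minimum-cost flow for prices $p\ge0$ that vanish wherever $f_i$ does. There are node sets $X_t$ and edge vectors $p^t\ge0$, indexed by $t$ in an interval, with $T_i\in X_t$, $S\notin X_t$ and $\int p^t\,dt=p$, such that*
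$$p^t\cdot f_i\le p^t\cdot g$$
*for every vector $0\le g\le c$ whose total on the edges entering $X_t$ is at least $d$.*

**Proof.** Take optimal node potentials $\pi$ with $\pi(S)=0$ [18]. For an edge $e$ from $u$ to $v$, put $\Delta(e)=\pi(v)-\pi(u)$. Complementary slackness says that
$$f_i(e)>0\Rightarrow\Delta(e)\ge p(e),\qquad f_i(e)<c(e)\Rightarrow\Delta(e)\le p(e).$$
For $0\le t<\pi(T_i)$, let $X_t=\{v:\pi(v)>t\}$. Set $p^t(e)=p(e)/\Delta(e)$ on the edges entering $X_t$, and $p^t(e)=0$ elsewhere.

Potentials never decrease along an edge that carries flow. An edge with $p(e)>0$ carries flow and has $\Delta(e)\ge p(e)>0$, so $p^t\le1$. Such an edge lies on no flow cycle, and hence lies on an $S\to T_i$ flow path. Both of its end potentials are thus in $[0,\pi(T_i)]$, and it enters $X_t$ for an interval of length $\Delta(e)$. This gives $\int p^t\,dt=p$.

No flow of $f_i$ leaves $X_t$, so exactly $d$ enters. An entering edge with $p^t(e)<1$ has $\Delta(e)>p(e)$ and is saturated. Summing over the entering edges, we have $\sum g\ge\sum f_i$ and $\sum(1-p^t)g\le\sum(1-p^t)f_i$. Subtract the second inequality from the first. □

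Symmetry enters through the following classical result.

**Fact (Lovász [15], Cherkassky [16]).** *Consider an undirected graph with nonnegative rational capacities and a set of at least two terminals. There is a fractional packing of paths, each joining two distinct terminals, that respects the capacities and has the following property. For every terminal, the paths ending at it have total weight equal to the minimum capacity of a cut separating it from all other terminals.*

Define $c^*(e)=\max(\|f^*(e)\|,\|f^*(\bar e)\|)$. In a symmetric network, $c^*\le c$ and $w\cdot c^*\le2\,\mathrm{OPT}$.

**Lemma 6.** *In a symmetric network, for every set $R$ of receivers there are edge vectors $h_i^R\ge0$, $i\in R$, with $\sum_{i\in R}h_i^R\le c^*$ and the following property. If a node set contains $T_i$ but neither $S$ nor any other receiver of $R$, then $h_i^R$ has total at least $d$ on the edges entering it.*

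**Proof.** Treat each link as an undirected edge of capacity $c^*$. Every cut separating a receiver from $S$ has capacity at least $d$. Apply the Fact to the terminals $R\cup\{S\}$, and let $h_i^R$ consist of the paths ending at $T_i$, directed toward it. Their weight is at least $d$, and each starts at another terminal. Across all $i$, a path is used at most once in each direction, which gives the bound on the sum. □

### 5.5 The Price of Anarchy

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon/(km)$. The threshold rule is convex and $(\varepsilon,\delta)$-balanced. In every symmetric network with $k$ receivers, at most $m$ edges, and integer capacities and rate, a Nash flow exists. Every Nash flow $f$ satisfies*
$$\mathrm{cost}(f)\le\frac{2000}\varepsilon\,\mathrm{OPT}\qquad\text{and}\qquad1-3\varepsilon\le\frac{\mathrm{pay}(f)}{\mathrm{cost}(f)}\le1+\varepsilon.$$

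**Proof.** Convexity, existence and balance follow from Section 3 and Lemma 3. The bounds on $\mathrm{pay}(f)/\mathrm{cost}(f)$ follow from balance, Lemma 1(b) and $\mathrm{OPT}\le\mathrm{cost}(f)$. We now bound the cost.

*Comparison vectors.* Let $R$ contain each receiver independently with probability $q$, and set $h_i^R=0$ for $i\notin R$. Define
$$u_i=\int_0^1q^{-3/2}\,\mathbb E_q\big[h_i^R\big]\,dq.$$
A set $J$ of receivers meets $R$ with probability at most $\min(1,q|J|)$. By Lemma 6,
$$\sum_{i\in J}u_i(e)\le c^*(e)\int_0^1q^{-3/2}\min(1,q|J|)\,dq\le4\sqrt{|J|}\,c^*(e).$$
Lemma 4(b), applied on each edge, gives
$$\sum_ip_i\cdot u_i\le12\,w\cdot c^*\le24\,\mathrm{OPT}.\tag{5}$$

*One cut.* Fix a receiver $i$ and apply Lemma 5 to $p_i$. Fix $t$, let $J$ be the set of receivers in $X_t$, and let $n=|J|\ge1$. Write $\tau_f(e)=\tau(f(e))$.

For each $j\in J$, the flow $f_j$ sends at least $d$ into $X_t$. Lemma 5 and the definition of the threshold give
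$$n\,p^t\cdot f_i\le\sum_{j\in J}p^t\cdot f_j\le(n+C\sqrt n)\,p^t\cdot\tau_f .$$
Rearranging,
$$p^t\cdot(f_i-\tau_f)\le\frac C{\sqrt n}\,p^t\cdot f_i.\tag{6}$$

With probability $q(1-q)^{n-1}\ge q(1-qn)$, we have $R\cap J=\{i\}$. In that event, Lemmas 5 and 6 give $p^t\cdot h_i^R\ge p^t\cdot f_i$. Therefore
$$p^t\cdot u_i\ge(p^t\cdot f_i)\int_0^{1/n}q^{-1/2}(1-qn)\,dq=\frac4{3\sqrt n}\,p^t\cdot f_i.\tag{7}$$
Together, (6) and (7) give $p^t\cdot(f_i-\tau_f)\le\frac{3C}4\,p^t\cdot u_i$, in which $n$ no longer appears.

*Summation.* Integrate over $t$, sum over $i$, and use (5):
$$\sum_ip_i\cdot(f_i-\tau_f)\le18C\,\mathrm{OPT}.$$
By Lemmas 4(a) and 1(a), and because $2\delta km\le1$,
$$\mathrm{pay}(f)\le\Big(1+\frac1C\Big)(18C+2\delta km)\,\mathrm{OPT}\le(18C+20)\,\mathrm{OPT}.$$
Lemma 1(b) now gives $\mathrm{cost}(f)\le2(18C+21)\,\mathrm{OPT}\le40C\,\mathrm{OPT}$. Since $C=50/\varepsilon$, the theorem follows. □

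### 5.6 Discussions

Inequality (6) says that on a cut enclosing many receivers, little of any one receiver's price-weighted flow lies above the threshold on balance. Inequality (7) says that a cut enclosing few receivers is cheap to pay for from the optimum. The threshold is chosen so that these two effects cancel at every cut size. Capacities cause no loss because the two comparisons are made separately on each cut, and the compared flows are never added into one routing.

We have not optimized the constant, and for realistic $k$ the bound of Theorem 1 is smaller. The content of Theorem 3 is that the loss does not grow with the number of receivers.

## 6 Generalization of Results

### 6.1 Rooted Connectivity in Undirected Networks

In the rooted-connectivity game of [1], capacity bought on an undirected edge serves both directions. We use the standard representation of an undirected edge $\{u,v\}$. It has a middle edge $a\to b$ with the given cost and capacity, and free edges $u\to a$, $v\to a$, $b\to u$, $b\to v$ of the same capacity.

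**Theorem 4.** *Theorem 3 holds for the undirected rooted-connectivity game, with $m$ bounding the number of edges in this representation.*

**Proof.** Symmetry was used only for Lemma 6 and the bounds on $c^*$. Let $c^*$ be the optimal purchase on each undirected edge, so that $w\cdot c^*=\mathrm{OPT}$. Apply the Fact to these capacities. Each $h_i^R$ respects the capacities. On a middle edge their sum is at most $2c^*$, since each path is used at most twice. All other edges have zero price. Hence (5) still holds, and the rest of the proof is unchanged. □

### 6.2 Unequal Costs in the Two Directions

Suppose that opposite edges have equal capacities, and that their costs differ by a factor of at most $\alpha\ge1$. Then $w\cdot c^*\le(1+\alpha)\,\mathrm{OPT}$. The proof of Theorem 3 gives price of anarchy $O(\alpha/\varepsilon)$ for the same rule.

## 7 Algorithm Design

For both rules, the charges under one draw of the allowances and the sample can be computed in time polynomial in $k$, since thresholds are attained on prefixes of the sorted rates. Risk-neutral receivers can therefore be billed from a fresh draw, with the budget balanced in expectation.

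Under the smoothed Shapley rule, the receivers also reach a good multicast by themselves. In a *round*, every receiver switches once to a best response. The order is arbitrary and may change between rounds.

**Theorem 5.** *Use the smoothed Shapley rule with $0<\delta\le1$, and let $0<\eta\le1$. From any initial flow in any network with at most $m$ edges, after $O\big(k^3d\log(2k)/(\delta\eta^2)\big)$ rounds the cost is at most $((1+\eta)H_k+2\delta km)\,\mathrm{OPT}$, and it stays within this bound.*

**Proof.** Best responses never increase $\Phi$. A receiver that has just moved pays at most $\mathrm{OPT}$, because $\xi_i(z)\le z_i$. Since $\beta_i(x)\ge x_i/k$ and $\varphi_0(x)\le\sum_ix_i$, we have $\Phi\le k^2\,\mathrm{OPT}$ after the first round.

From then on, Lemma 1(a) applies to each receiver at its latest move. As $\mu_i(z)\ge\min(1,z_i/\delta)/k$, it gives $w(e)\min(f_i(e),\delta)\le2\delta k\,\mathrm{OPT}$. Using this for the largest flow on each edge, we obtain
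$$\mathrm{cost}(f)\le\Phi(f)+2\delta km\,\mathrm{OPT}.$$
It remains to count the rounds that end with $\Phi>(1+\eta)H_k\,\mathrm{OPT}$. We follow the usual analysis of block coordinate descent [21].

By (1), $\|\mu(z)-\mu(z')\|\le\|z-z'\|_1/\delta$. The standard inequality for smooth convex functions [20] therefore gives
$$\varphi(z)\ge\varphi(z')+\langle\mu(z'),z-z'\rangle+\frac\delta2\|\mu(z)-\mu(z')\|^2.$$
Consider such a round, with final flow $f$ and potential decrease $\Gamma$. Let $a(e)$ be the sum, over its $k$ moves, of the norm of the change in $\mu$ on $e$. Apply the inequality to each move, with $z'$ the new state. Summed over the edges with weights $w$, the linear terms are nonnegative by optimality. Hence
$$\Gamma\ge\frac\delta{2k}\sum_ew(e)a(e)^2.$$

For $0\le z_i\le d$ we have $\varphi(z)\ge\mathbb E(z_i-U_i)^+\ge z_i^2/(2d)$. Since $\Phi(f^*)\le\Phi(f)$, this gives $\sum_ew(e)(f_i(e)-f_i^*(e))^2\le4d\,\Phi(f)$. Convexity, the optimality of each $f_i$ at its move, and Cauchy–Schwarz now yield
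$$\frac\eta2\Phi(f)\le\Phi(f)-\Phi(f^*)\le\sum_{i,e}w(e)a(e)|f_i(e)-f_i^*(e)|\le k\sqrt{\frac{8kd\,\Gamma\,\Phi(f)}\delta}.$$
Thus $\Gamma\ge\delta\eta^2\Phi(f)/(32k^3d)$. The potential starts at most $k^2\,\mathrm{OPT}$, so the stated number of rounds suffices. □

## 8 Conclusion

We showed that a fixed local rule, with a small allowance and a budget tolerance $\varepsilon$, keeps every equilibrium of price-anticipating receivers within $O(1/\varepsilon)$ of the minimum multicast cost in symmetric networks. Neither integer flows nor the smoothed Shapley value admits a constant bound. In general directed networks, the best guarantee of a convex rule tends to $H_k$ as the tolerances vanish.

Two questions remain open. We do not know whether a constant bound in symmetric networks is possible with $\varepsilon=0$, so that the allowance is the only relaxation. We also have no convergence theorem for the threshold rule, since Theorem 5 relies on the potential of the Shapley value.
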